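# ON ASYMPTOTIC EXPANSIONS FOR LARGE DEVIATIONS OF LATTICE RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

## 1. Summary

We study the probability that the mean of $n$ independent, identically distributed lattice random vectors in $d\ge2$ dimensions falls in a convex body which has a smooth, positively curved boundary and a dominating point. For vectors with a bounded density this probability, suitably normalized, has a complete expansion in powers of $1/n$. We show that in the lattice case **exactly $\lceil d/4\rceil$ terms** of such an expansion exist for almost every ellipsoid with a dominating point. The same holds for the sum of any fixed smooth convex body and almost every ellipsoid. For these sets the best exponent in a remainder bound valid for all $n$ is determined to within $1/(d+1)$.

Sections 2 and 3 are preparatory. Lower bounds are proved in section 4 and upper bounds in sections 5 and 6. Section 7 combines them and treats the multinomial case.

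## 2. The general problem

Let $X_1,X_2,\cdots$ be independent, identically distributed vectors in $\mathbb Z^d$, $d\ge2$, such that the differences of their possible values generate $\mathbb Z^d$. Every nondegenerate lattice distribution has this form after an affine map. Put $S_n=X_1+\cdots+X_n$ and $L(\theta)=\log E\exp(\theta\cdot X_1)$. We suppose that the interior $\Theta_0$ of $\{L<\infty\}$ is not empty. The gradient $L'$ maps $\Theta_0$ diffeomorphically onto an open set $\Omega_0$. For $x=L'(\theta)$ let $I(x)=\theta\cdot x-L(\theta)$, so that $I'(x)=\theta$.

By an *oval* we mean a convex body $D$ whose boundary is $C^\infty$ and has positive Gaussian curvature. Let $H_D(m)=\min_{x\in D}m\cdot x$. We call $D$ *admissible* if

$$L'(\theta)=H_D'(\theta)\quad\text{for some }\theta\in\Theta_0,\ \theta\ne0. \tag{1}$$

The solution is unique because $L-H_D$ is strictly convex. The point $y=L'(\theta)$ is the dominating point of $D$ in the sense of Ney [14]. It lies on the boundary of $D$, where the inner normal is $\nu=\theta/|\theta|$. Put $I(D)=I(y)$ and

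$$Q_n(D)=n^{1/2}e^{nI(D)}P\{S_n/n\in D\}. \tag{2}$$

We say that $Q_n(D)$ has an *expansion with $N$ terms* if there are constants $c_j$ such that

$$Q_n(D)=c_0+c_1n^{-1}+\cdots+c_{N-1}n^{-(N-1)}+o(n^{-(N-1)}). \tag{3}$$

Borovkov and Rogozin [3] obtained asymptotic expansions of large deviation probabilities in the absolutely continuous case. Hoeffding ([9], section 4) suggested that a lattice analogue should be obtainable by means of Ranga Rao's summation formula [15]. For multinomial distributions he found the order of magnitude by showing that a lattice sum and the corresponding integral agree up to a bounded factor ([9], lemma 5 and theorem 1). Our question is how far this comparison can be carried.

For $d=1$, complete lattice expansions were given by Bahadur and Ranga Rao [1]. For $d\ge2$, orders of magnitude and leading terms have been studied by Ney [14], Iltis [11], and Barbe and Broniatowski [2]. In the central zone, Ranga Rao's expansion was adapted to convex sets by Yarnold [17].

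Higher terms are better understood for half-spaces, where the problem is one-dimensional. Fernando and Hebbar [8] obtained large deviation expansions of finite order under Diophantine conditions. Dolgopyat and Fernando [7] found the order at which the Edgeworth expansion stops for almost every distribution with finitely many atoms. I know of no corresponding result for large deviations into curved sets.

Let $c_j(D)$ be the coefficients obtained by replacing the lattice sum by an integral (see (9) below), and put

$$\rho_n(D)=Q_n(D)-\sum_{0\le j<d/4}c_j(D)n^{-j},\qquad \kappa=\frac{d^2-1}{4d}. \tag{4}$$

Theorem 1 shows that $\rho_n$ is not $O(n^{-\kappa})$ for almost every admissible translate of any oval. Theorem 3 shows, in particular, that $\rho_n=O(n^{-\kappa+1/(d+1)+\epsilon})$ for almost every admissible ellipsoid and every $\epsilon>0$.

The second statement is the harder one. Since (3) concerns all $n$, a mean square estimate combined with the Borel–Cantelli lemma loses a factor $n^{1/2}$, which is too much to decide the number of terms in general. We therefore estimate moments of order up to $d+2$. This is done by showing that the frequencies which contribute to a moment form an integer matrix of nearly half rank.

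Several devices are borrowed. Averaging a lattice remainder over translations goes back to Kendall [13], and the Hausdorff–Young inequality was used in this connection by Brandolini, Colzani, Gigante and Travaglini [4]. The rescaling of the resonant frequencies to a lattice of unit size follows Dolgopyat and Fayad [6]. The counting of integer matrices by their row lattices follows Katznelson [12].

## 3. The sum and the integral

Fix a compact convex set $K$ such that $H_K$ is $C^\infty$ away from $0$. A single point is allowed. For $b\in R^d$ and a positive definite matrix $A$ let

$$D(b,A)=K+\{x\mid (x-b)\cdot A^{-1}(x-b)\le1\}. \tag{5}$$

This is an oval, with $H_D(m)=H_K(m)+b\cdot m-(m\cdot Am)^{1/2}$. Every oval is of the form (5) for some $K$, with $A$ a small multiple of the identity. Hence the translates of an arbitrary oval are covered by holding $A$ fixed. "Almost every" refers to Lebesgue measure in $b$ or in $(b,A)$.

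Equation (1) expresses $b$ as a smooth function of $(\theta,A)$, and $\partial b/\partial\theta=L''-H_D''$ is positive definite. Thus $(\theta,A)$ are smooth coordinates on the open set of admissible pairs $(b,A)$.

It suffices to work in a small neighborhood $U$ of an arbitrary point $(\theta_0,A_0)$, since countably many such neighborhoods cover the parameter set. All estimates are uniform in $U$ and are meant for large $n$. We write $e(x)=\exp(2\pi ix)$.

Uniformly for $x\in\mathbb Z^d$ with $x/n$ in a compact subset of $\Omega_0$, we have the classical local expansion

$$P\{S_n=x\}=n^{-d/2}e^{-nI(x/n)}\Big\{\sum_{j<2d}q_j(x/n)n^{-j}+O(n^{-2d})\Big\}, \tag{6}$$

where the $q_j$ are real and smooth and $q_0>0$. Indeed, $e^{nI(x/n)}P\{S_n=x\}$ is the average over $[-\pi,\pi]^d$ of the $n$th power of the centered characteristic function of the tilted law with mean $x/n$. That function has modulus less than one except at $0$, and theorem 7.7.5 of [10] applies near $0$.

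Let $\chi$ be a smooth function, $0\le\chi\le1$, supported in a small ball about $L'(\theta_0)$ and equal to one near all points $y$ arising from $U$. For real $x$, let $\pi_n(x)$ be $\chi(x/n)$ times the right side of (6) without its error term. We have

$$P\{S_n=x\}=e^{-nI(D)}e^{-\theta\cdot(x-ny)}P_\theta\{S_n=x\}, \tag{7}$$

where $P_\theta$ is the law tilted by $\theta$. On the part of $D$ where $\chi\neq1$, the quantity $\theta\cdot(x-y)$ is bounded below by a positive constant. Also $I\geq I(D)$ on $D$. Therefore

$$Q_n(D)=n^{1/2}e^{nI(D)}\sum_{x\in\mathbb Z^d\cap nD}\pi_n(x)+O(n^{-d}). \tag{8}$$

In the corresponding integral, integrate by parts repeatedly in the direction $\nu$. Then apply Laplace's method on the boundary, where $I$ has a nondegenerate minimum at $y$. This gives

$$n^{1/2}e^{nI(D)}\int_{nD}\pi_n(x)\,dx=\sum_{j<d}c_j(D)n^{-j}+O(n^{-d}). \tag{9}$$

Equation (9) defines the coefficients in (4). They are smooth in $(b,A)$, they do not depend on $\chi$, and $c_0>0$.

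Define $W$ by

$$e^{nI(D)}\pi_n(ny+v)=n^{-d/2}e^{-\theta\cdot v}W(n^{-1/2}v).$$

The function $W$ depends on $n$ and $\theta$, but not on $A$. It is the product of a function with bounded derivatives and $\exp(-\Psi)$, where

$$\Psi(u)=n\{I(y+n^{-1/2}u)-I(y)-n^{-1/2}\theta\cdot u\}.$$

On the support of $W$ we have $\Psi\ge c|u|^2$ and $\Psi'=O(|u|)$, and the higher derivatives of $\Psi$ are bounded. Hence each derivative of $W$ is bounded uniformly in $n$.

From now on $V$ denotes one of the functions $\partial^\alpha W$, $|\alpha|<4d$. Put

$$G_V(v)=n^{-(d-1)/2}\,1_{n(D-y)}(v)\,e^{-\theta\cdot v}V(n^{-1/2}v),$$

$$F_V(z)=\sum_{x\in\mathbb Z^d}G_V(x-ny-z)-\int G_V(v)\,dv .$$

LEMMA 1. *Uniformly for $z\in[0,1]^d$,*

$$\rho_n(D+z/n)=(1+O(n^{-1}))\sum_{|\alpha|<4d}\frac{z^\alpha}{\alpha!}\,n^{-|\alpha|/2}F_{\partial^\alpha W}(z)+O(n^{-d/4}). \tag{10}$$

PROOF. Apply (8) and (9) to $D+z/n$ and substitute $x=ny+z+v$. The gradient of $I(D+b)$ at $b=0$ is $\theta$, so $nI(D+z/n)=nI(D)+\theta\cdot z+O(n^{-1})$. Expand $W(n^{-1/2}(v+z))$ in powers of $z$, with remainder $O(n^{-2d})$. The remainder contributes $O(n^{-d})$, because $\theta\cdot v\ge0$ on $n(D-y)$ and both the volume and the number of lattice points involved are $O(n^d)$. ∎

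The function $F_V$ is periodic. In $L^2([0,1]^d)$,

$$F_V(z)=\sum_{m\in\mathbb Z^d,\ m\ne0}\hat G_V(m)\,e(-m\cdot(ny+z)),\qquad \hat G_V(m)=\int G_V(v)e(-m\cdot v)\,dv. \tag{11}$$

For a vector $m$ we always write $h=h(m)=m\cdot\nu$ and $m'=m-h\nu$.

LEMMA 2. (A) *For every $N$,*

$$|\hat G_V(m)|\le C_N(1+|h|)^{-(d+1)/2}\Big(1+\frac{n^{1/2}|m'|}{1+|h|}\Big)^{-N}. \tag{12}$$

(B) *There is $c>0$ such that, for $h\ge1$ and $|m'|\le ch$,*

$$\hat G_V(m)\,e(-nm\cdot y)=h^{-(d+1)/2}a_m\,e(-nH_D(m)), \tag{13}$$

*where $a_m$ and each of its derivatives with respect to $A$, for fixed $\theta$, are bounded uniformly in $m$ and $n$.*

(C) *If $V=W$, $n^{1/2}|m'|\le h$, and $h$ and $n$ exceed a suitable constant, then $|a_m|$ is bounded away from zero.*

PROOF. On the support of $\chi(y+\cdot)$, the set $D-y$ coincides with $\{v\mid v\cdot\nu\ge g(v')\}$, where $g(0)=0$ and $g'(0)=0$. Cut off the difference between $g$ and its quadratic Taylor polynomial outside a small ball. We may then assume that $g$ is defined on all of $\nu^\perp$, is uniformly convex, and has bounded derivatives of each order $\ge2$. The latter bounds also hold after differentiation with respect to $A$. The functions $g_n(u)=ng(n^{-1/2}u)$ have the same properties, uniformly in $n$.

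Substitute $v=n^{1/2}u+(g_n(u)+t)\nu$, with $u\in\nu^\perp$ and $t\ge0$, and integrate by parts once in $t$. This gives

$$\hat G_V(m)=\frac1{|\theta|+2\pi ih}\int_{\nu^\perp}\beta(u)\,e(-hg_n(u)-n^{1/2}m'\cdot u)\,du, \tag{14}$$

where, with $u_t=u+n^{-1/2}(g_n(u)+t)\nu$,

$$\beta(u)=e^{-|\theta|g_n(u)}\Big\{V(u_0)+n^{-1/2}\int_0^\infty e^{-(|\theta|+2\pi ih)t}\,\nu\cdot V'(u_t)\,dt\Big\}.$$

The function $\beta$ and all its derivatives in $(u,A)$ are $O(e^{-c|u|^2})$. For $|h|\le1$, (12) follows by integration by parts. Since $G_V$ is real, it remains to treat $h\ge1$.

Put $\zeta=n^{1/2}m'/h$. Let $g_n(u)+\zeta\cdot u$ attain its minimum $g_*$ at $u_*$, and put

$$\Phi(u)=g_n(u_*+u)-g_n(u_*)-g_n'(u_*)\cdot u .$$

Then $|u_*|\asymp|\zeta|$ and $|\Phi'(u)|\asymp|u|$. The integral in (14) equals $e(-hg_*)$ times

$$\int\beta(u_*+u)\,e(-h\Phi(u))\,du. \tag{15}$$

Split (15) smoothly into parts supported in $|u|\ge\frac12$ and in $|u|\le1$. In the first part each integration by parts gains a factor $O((h|u|)^{-1})$. Hence this part is $O(h^{-N}(1+|\zeta|)^{-N})$ for every $N$.

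In the second part the amplitude and its derivatives are $O(e^{-c|\zeta|^2})$. By the stationary phase theorem ([10], theorem 7.7.5), this part has a uniform expansion in the powers $h^{-(d-1)/2-j}$, $j\ge0$. The coefficient with index $j$ involves only derivatives of order $\le2j$ of the amplitude at $0$. This proves (A). The leading coefficient has modulus $|\beta(u_*)|(\det\Phi''(0))^{-1/2}$, which is bounded below under the hypotheses of (C).

If $|m'|\le ch$, the minimum is attained where $g$ was not modified, so that $hg_*=n(H_D(m)-m\cdot y)$. This gives (13) with bounded $a_m$, and also (C).

Finally, $n^{-1/2}u_*$ is a smooth function of $(m'/h,A)$ which vanishes for $m'=0$. Hence the $A$-derivatives of $u_*$ are $O(|\zeta|)$. An $A$-derivative of (15) is a sum of similar integrals. In each, the amplitude is a derivative of $\beta(u_*+u)$ multiplied by some number $j\ge0$ of factors $h\,\partial_A^\gamma\Phi$. The resulting polynomial growth in $|u|+|\zeta|$ is absorbed by the preceding estimates. Each $\partial_A^\gamma\Phi$ vanishes to the second order at $u=0$, so the first $j$ terms of the stationary phase expansion vanish. This compensates for the factor $h^j$ and completes the proof of (B). ∎

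Introduce the notation

$$\|m\|=(n|m'|^2+h^2)^{1/2},\qquad \lambda_n=\min_{m\in\mathbb Z^d,\ m\ne0}\|m\|,\qquad R=n^{(d-1)/(2d)}. \tag{16}$$

Note that $R^{(d+1)/2}=n^\kappa$. By (12), $|\hat G_V(m)|\le C\|m\|^{-(d+1)/2}$. By packing, at most $C(T/\lambda_n)^d$ nonzero lattice points satisfy $\|m\|\le T$. Summing over dyadic shells, and using the Hausdorff–Young inequality for the second estimate, we obtain

$$\sum_{\|m\|\ge T}|\hat G_V(m)|^2\le C\lambda_n^{-d}T^{-1}\qquad(T>0), \tag{17}$$

$$\|F_V\|_{L^p}\le C_p\lambda_n^{-(d+1)/2}\qquad\Big(2\le p<\frac{2d}{d-1}\Big). \tag{18}$$

## 4. Lower bounds

Call $\nu$ *rational* if it is parallel to a lattice vector. If $\nu$ is not rational, Dirichlet's theorem gives lattice vectors with $h\to\infty$ and $h|m'|^{d-1}$ bounded. Khintchine's theorem ([5], chapter VII), applied to the ratios $\nu_i/\nu_d$, shows that almost every $\nu$ satisfies

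$$\liminf_{h\to\infty}\,(h\log h)|m'|^{d-1}=0,\qquad \inf_{m\ne0}|m|^{1+\epsilon}|m'|^{d-1}>0\quad\text{for all }\epsilon>0, \tag{19}$$

where $m$ runs through $\mathbb Z^d$.

LEMMA 3. *Let $D$ be admissible, and put $f_n(z)=\rho_n(D+z/n)$ for $z\in[0,1]^d$.*

(A) *If $\nu$ is rational, then $\liminf\|f_n\|_{L^1}>0$.*

(B) *If $\nu$ is not rational, then along a sequence $n\to\infty$ there are numbers $\Delta_n\ge cn^{-\kappa}$ such that*

$$c\Delta_n\le\|f_n\|_{L^1}\le\|f_n\|_{L^2}\le C\Delta_n. \tag{20}$$

*If $\nu$ satisfies (19), the sequence can be chosen so that $n^\kappa(\log n)^{-(d+1)/(2d)}\Delta_n\to\infty$.*

PROOF. By (10) and (18),

$$\|f_n-F_W\|_{L^2}\le Cn^{-1/2}\lambda_n^{-(d+1)/2}+Cn^{-d/4}. \tag{21}$$

Also $\|F_W\|_{L^1}\ge|\hat G_W(m)|$ for every lattice vector $m\ne0$. Part (A) follows from lemma 2(C) and $\lambda_n\ge1$, on taking for $m$ a fixed long lattice vector in the direction $\nu$.

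For (B), let $m_0$ run through the lattice vectors supplied by Dirichlet's theorem or by the first relation in (19). Among the nonzero lattice vectors with $|h|\le h(m_0)$ choose one, $m$, for which $|m'|$ is least, with sign such that $h\ge0$. Since $0<|m'|\le|m_0'|\to0$, we have $h\to\infty$.

Take $n=\lfloor h^2/|m'|^2\rfloor$, so that $h/2\le n^{1/2}|m'|\le h$. Every nonzero lattice vector $k$ satisfies $|h(k)|>h$ or $|k'|\ge|m'|$. Hence $\lambda_n\ge h/2$. Moreover,

$$(h/R)^d\asymp h|m'|^{d-1}\le h(m_0)|m_0'|^{d-1}.$$

Thus $\Delta_n=h^{-(d+1)/2}=n^{-\kappa}(h/R)^{-(d+1)/2}$ is at least $cn^{-\kappa}$. Now (20) follows from lemma 2(C), (18) and (21), since $\kappa<d/4$.

Under (19) we have $(h\log h)|m'|^{d-1}\to0$ and $\log n\asymp\log h$. Hence $(h/R)^d\log n\to0$, which is the last assertion. ∎

THEOREM 1. *Let $D$ be an oval, and let $b$ range over the vectors for which $D+b$ is admissible.*

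(A) *For almost every $b$,*

$$\limsup_{n\to\infty}\ n^{\kappa}(\log n)^{-(d+1)/(2d)}\,|\rho_n(D+b)|=\infty. \tag{22}$$

(B) *For every $b$ there are $b_n=b+O(n^{-1})$ such that $\limsup n^\kappa|\rho_n(D+b_n)|>0$.*

(C) *If $\epsilon_n>0$ and $\epsilon_n\to0$, the set of $b$ for which $\rho_n(D+b)=O(\epsilon_n)$ is of the first category.*

PROOF. Put $\psi_n=n^{-\kappa}(\log n)^{(d+1)/(2d)}$. If (A) fails, then for some $C_1$ the set

$$\mathcal B=\{b\mid\ |\rho_n(D+b)|\le C_1\psi_n\text{ for all }n\ge2\}$$

has positive measure. Since $b\mapsto\theta$ is a diffeomorphism, $\mathcal B$ has a density point $b_0$ whose normal satisfies (19). Apply lemma 3(B) to $D+b_0$. By the Schwarz inequality,

$$c\Delta_n\le\|f_n\|_{L^1}\le C_1\psi_n+C\Delta_n\,\big(\operatorname{meas}\{z\in[0,1]^d\mid b_0+z/n\notin\mathcal B\}\big)^{1/2}=o(\Delta_n).$$

This contradiction proves (A). Part (B) is immediate from lemma 3.

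For (C), note that the $b$ with rational normal are dense, and that $\rho_n(D+b)$ is continuous in $b$ outside a closed null set. Fix $C_1$. By lemma 3(A), every nonempty open set contains a nonempty open subset on which $|\rho_n|>C_1\epsilon_n$ for some $n$. Hence the set where $|\rho_n|\le C_1\epsilon_n$ for all $n$ is nowhere dense. ∎

## 5. Integer matrices of nearly half rank

We use the following consequence of a theorem of Schmidt [16]: the number of primitive sublattices of $\mathbb Z^q$ of a given rank and of determinant at most $T$ is $O(T^q)$. A sublattice is primitive if it is the intersection of $\mathbb Z^q$ with a subspace. The operator norm of a matrix is denoted by $|\cdot|$.

LEMMA 4. *Let $t\ge2$, $d\ge2t-1$, $M\ge2$ and $\delta>0$. Consider the systems $x_1,\cdots,x_{2t}\in\mathbb Z^d$ with $|x_i|\le M$ which satisfy*

$$x_1+\cdots+x_t=x_{t+1}+\cdots+x_{2t},\qquad\Big|\sum_{i=1}^{2t}w_ix_ix_i^{T}\Big|\le\delta M \tag{23}$$

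*for some real numbers $w_i$ with $1\le|w_i|\le3$. The $w_i$ may depend on the system. The number of such systems is at most*

$$C_d(\log M)^{2t}M^{td}\,(1+M^t\delta^{d-t})^{t-1}. \tag{24}$$

PROOF. Let $X\ne0$ be the $d\times2t$ matrix with columns $x_i$. Its rank $r$ is at most $2t-1$. Let $\sigma_1\ge\cdots\ge\sigma_r>0$ be its singular values, and put $\sigma_i=0$ for $r<i\le 2t$. Clearly $\sigma_1\le CM$. We first show that

$$\sigma_i\sigma_{2t+1-i}\le C\delta M\qquad(1\le i\le2t). \tag{25}$$

Let $J$ be the matrix of $\operatorname{diag}(w_i)$ in an orthonormal basis of right singular vectors of $X$. By (23), $\sigma_i\sigma_j|J_{ij}|\le\delta M$. The entries of $J$ are bounded and $|\det J|\ge1$. Hence there is a permutation $\pi$ with $|J_{a,\pi(a)}|\ge c$ for all $a$. Only $i-1$ indices exceed $2t+1-i$, so some $a\le i$ has $\pi(a)\le2t+1-i$. Then $\sigma_i\sigma_{2t+1-i}\le\sigma_a\sigma_{\pi(a)}$, and (25) follows.

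The rows of $X$ belong to the lattice $Z$ of rank $2t-1$ defined in $\mathbb Z^{2t}$ by the linear relation in (23). Let $\Gamma$ be the intersection of $Z$ with the row space. The number $(\sigma_1\cdots\sigma_r)^2$ is the sum of the Gram determinants of all sets of $r$ rows. Therefore

$$1\le\det\Gamma\le\sigma_1\cdots\sigma_r\le CM^r.$$

In particular $\sigma_r\ge cM^{1-r}$. So there are $O((\log M)^r)$ possibilities for the powers of two $\tau_1\ge\cdots\ge\tau_r$ with $\tau_i\le\sigma_i<2\tau_i$. By Schmidt's bound and $d\ge2t-1$,

$$\sum_\Gamma(\det\Gamma)^{-d}\le C\log M. \tag{26}$$

Fix $\Gamma$ and the $\tau_i$. Identify the span of $\Gamma$ isometrically with $R^r$, let $\mathbb B$ be its unit ball, and put $S=\operatorname{diag}(\tau_i)$. All rows of $X$ lie in one ellipsoid $2OS\mathbb B$, with $O$ orthogonal.

Let $\mathcal N$ be the set of orthogonal matrices $O$ with $|S^{-1}O^{\pm1}S|\le2$. For small $c$ it contains $\exp Y$ whenever $Y$ is skew-symmetric and $|Y_{ij}|\le c\tau_j/\tau_i$ for $i<j$. Its Haar measure is therefore at least $c'\prod_{i<j}\tau_j/\tau_i$. A maximal family of disjoint sets $O_a\mathcal N$ thus has at most

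$$C\prod_{i<j}\tau_i/\tau_j=C\prod_i\tau_i^{r+1-2i}$$

members. Every $O$ belongs to some $O_a\mathcal N\mathcal N^{-1}$, and then $2OS\mathbb B\subset\mathcal E_a=8O_aS\mathbb B$.

We need only consider those $\mathcal E_a$ which contain $r$ independent points of $\Gamma$. For these, $r\mathcal E_a$ contains a fundamental domain of $\Gamma$. Comparison of volumes shows that $\mathcal E_a$ contains at most $C\tau_1\cdots\tau_r/\det\Gamma$ points of $\Gamma$. Since $X$ has $d$ rows, the number of matrices with the given $\Gamma$ and $\tau_i$ is at most

$$C(\det\Gamma)^{-d}\prod_{i=1}^r\tau_i^{\gamma_i},\qquad\gamma_i=d+r+1-2i. \tag{27}$$

The $\gamma_i$ are positive and decreasing, and their sum is $rd$. If $r\le t$, the product in (27) is $O(M^{td})$.

Let $r=t+j$ with $1\le j\le t-1$. Pair each $i$ in $t<i\le r$ with $i^*=2t+1-i\le t$. By (25),

$$\tau_{i^*}^{\gamma_{i^*}}\tau_i^{\gamma_i}=\tau_{i^*}^{\gamma_{i^*}-\gamma_i}(\tau_{i^*}\tau_i)^{\gamma_i}\le CM^{\gamma_{i^*}}\delta^{\gamma_i}.$$

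Now $\sum_{i\le t}\gamma_i=t(d+j)$ and $\sum_{i>t}\gamma_i=j(d-t)$. Hence the product in (27) is at most $CM^{td}(M^t\delta^{d-t})^j$. Summing over $r$, the $\tau_i$ and $\Gamma$, and using (26), we obtain (24). ∎

## 6. Upper bounds

Fix a small $\epsilon>0$. Say that $\theta$ is *good for $n$* if $\lambda_n\ge n^{-\epsilon}R$. We take $U=U_1\times U_2$ in the coordinates $(\theta,A)$. Let $\varphi(A)\ge0$ be smooth, compactly supported in $U_2$, and equal to one near $A_0$. Let $\mu$ denote either the measure $\varphi(A)\,dA\,dz$ or, when $A$ is held fixed, the measure $dz$. Here $z\in[0,1]^d$.

LEMMA 5. *Let $\eta_n\ge n^{-\kappa}$, and let $n$ run through a set of integers such that, for each $V$,*

$$\sum_n\ \sup_{\theta\in U_1\text{ good for }n}\mu\{|F_V|>\eta_n\}<\infty. \tag{28}$$

*Then $\rho_n(D(b,A))=O(\eta_n)$ along this set, for almost every $(b,A)$ near the base point. When $A$ is held fixed, the conclusion holds for almost every $b$ near the base point.*

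PROOF. If $\nu$ satisfies (19), every nonzero lattice vector satisfies

$$\|m\|^{d+\epsilon}\ge|m|^{1+\epsilon}(n^{1/2}|m'|)^{d-1}\ge cR^d.$$

Hence, for almost every parameter, $\lambda_n\ge2n^{-\epsilon}R$ for all large $n$.

Let $\mathcal B_n$ be the set of parameters in a sufficiently small neighborhood at which $\lambda_n\ge2n^{-\epsilon}R$ and $|\rho_n|>C_1\eta_n$. By translation invariance,

$$\operatorname{meas}\mathcal B_n=\int_{[0,1]^d}\operatorname{meas}\{(b,A)\mid(b+z/n,A)\in\mathcal B_n\}\,dz.$$

The shift by $z/n$ changes $\nu$ by $O(n^{-1})$, and so it changes the norm (16) by a factor $1+O(n^{-1/2})$. Thus, if $(b+z/n,A)\in\mathcal B_n$, the value of $\theta$ at $(b,A)$ is good for $n$. If $C_1$ is large, (10) also gives $|F_V(z)|>\eta_n$ for some $V$. Changing variables from $b$ to $\theta$ and using (28), we get $\sum\operatorname{meas}\mathcal B_n<\infty$. The Borel–Cantelli lemma completes the proof. ∎

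THEOREM 2. *Let $D$ be an oval. For almost every $b$ such that $D+b$ is admissible, and for every $\epsilon>0$,*

$$\rho_n(D+b)=O(n^{-\kappa+(d-1)/(2d)+\epsilon}). \tag{29}$$

*If $n$ is restricted to the powers of two, then $\rho_n(D+b)=O(n^{-\kappa+\epsilon})$.*

PROOF. For good $\theta$ and $2\le p<2d/(d-1)$, (18) gives $\|F_V\|_{L^p}\le Cn^{-\kappa+d\epsilon}$. By Markov's inequality, (28) holds over all $n$ with $\eta_n=n^{-\kappa+1/p+(d+1)\epsilon}$. It holds over the powers of two with $\eta_n=n^{-\kappa+(d+1)\epsilon}$. Let $\epsilon\to0$ and $p\to2d/(d-1)$ along sequences. ∎

We now average over $A$ as well. We write $X\lessapprox Y$ for $X\le C_\epsilon n^{C\epsilon}Y$, where the constant $C$ in the exponent depends only on $d$. Let $\theta$ be good for $n$. For $M$ an integral power of two, let $\mathcal M$ be the set of lattice vectors with

$$RM\le h<2RM,\qquad n^{1/2}|m'|\le n^\epsilon(1+h). \tag{30}$$

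Since $\theta$ is good, every nonzero lattice vector with $n^{1/2}|m'|\le n^\epsilon(1+|h|)$ has $|h|\ge cn^{-2\epsilon}R$. So we need only consider $M\ge cn^{-2\epsilon}$. Let $E_M$ be $n^\kappa$ times the part of the series (11) with $m\in\mathcal M$. By (13),

$$E_M=\sum_{m\in\mathcal M}(h/R)^{-(d+1)/2}a_m\,e(-nH_D(m)-m\cdot z). \tag{31}$$

LEMMA 6. *Let $\theta$ be good for $n$, $cn^{-2\epsilon}\le M\le n$, and $2\le t\le d/2+1$. Put $d'=\max(d,2t-1)$ and $\delta=R^{-1}+M/n$. Then*

$$\int|E_M|^{2t}\,d\mu\lessapprox M^{t(d'-d-1)}(1+M^t\delta^{d'-t})^{t-1}. \tag{32}$$

*For $d=t=2$ the left side is also $\lessapprox1$.*

PROOF. Fix the vector $A\nu$ in addition to $\theta$. By (1) this also fixes $b$. Completing the square gives

$$m\cdot Am=\ell(m)^2+m'\cdot Bm',\qquad\ell(m)=\frac{m\cdot A\nu}{(\nu\cdot A\nu)^{1/2}},$$

where $B$ is a symmetric operator on $\nu^\perp$. The entries of $B$ are, up to a translation, the remaining entries of $A$. It suffices to bound the integral over $(B,z)$.

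For $m\in\mathcal M$ we have $\ell(m)=\ell(\nu)h(1+o(1))$ and

$$n(m\cdot Am)^{1/2}=n\ell(m)+\frac{n\,m'\cdot Bm'}{2\ell(m)}+r_m(B). \tag{33}$$

Each derivative of $r_m$ is $O(n|m'|^4h^{-3})=O(n^{4\epsilon-1}RM)$.

Expand $|E_M|^{2t}$ as a sum over $m_1,\cdots,m_{2t}\in\mathcal M$. Integration in $z$ leaves the systems with $\sum\pm m_i=0$, where the first $t$ signs are positive and the others negative. By (31) and (33), each such system contributes at most

$$CM^{-t(d+1)}\Big|\int\Xi(B)\,e(\tfrac12\operatorname{tr}BT)\,dB\Big|,\qquad T=\sum\pm\frac{n\,m_i'm_i'^{T}}{\ell(m_i)}.$$

Here $\Xi$ is the product of $\varphi$, the $a_{m_i}$ or their conjugates, and $e(\sum\pm r_{m_i})$. It has bounded support. By lemma 2(B), its derivatives of order $N$ are $O(Y^N)$, where $Y=1+n^{4\epsilon-1}RM$.

The last integral is therefore $O(\min\{1,(Y/|T|)^N\})$ for every $N$. The total number of systems is bounded by a power of $n$, so those with $|T|>n^\epsilon Y$ contribute less than any power of $1/n$. It remains to count the systems with $\sum\pm m_i=0$ and $|T|\lessapprox R\delta$.

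Consider the linear map

$$m\mapsto v=(\xi,\omega)=R^{-1}(n^{1/2}m',\ell(m)).$$

Its determinant has modulus $\ell(\nu)\asymp1$, and $|v|\asymp\|m\|/R$. For $m\in\mathcal M$ we have $|v|\lessapprox M$ and $\omega\asymp M$, and the ratio of any two values of $\omega$ is at most $3$. In the matrix $\sum\pm v_iv_i^T/\omega_i$, the block belonging to $\nu^\perp$ is $T/R$. The other entries vanish because $\sum\pm v_i=0$. Thus the weights $w_i=\pm\omega_i^{-1}\max_j\omega_j$ satisfy

$$1\le|w_i|\le3,\qquad\Big|\sum w_iv_iv_i^T\Big|\lessapprox\delta M.$$

The image of $\mathbb Z^d$ has covolume $\asymp1$ and no nonzero vector shorter than $cn^{-\epsilon}$. By Minkowski's second theorem it has a basis matrix $P$ with $|P|\lessapprox1$. By Cramer's rule, $|P^{-1}|\lessapprox1$ as well.

The integer vectors $x_i=P^{-1}v_i$ therefore satisfy the hypotheses of lemma 4, with $M$ and $\delta$ enlarged by factors $\lessapprox1$. If $d'=d+1$, we first append a zero coordinate to each $x_i$. The number of systems is thus $\lessapprox M^{td'}(1+M^t\delta^{d'-t})^{t-1}$, which proves (32).

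For $d=t=2$ the linear relation alone leaves $\lessapprox M^6=M^{t(d+1)}$ systems. This proves the last assertion. ∎

THEOREM 3. *Let $K$ be as in section 3 and let $s=\lfloor d/2\rfloor+1$, so that $2s\ge d+1$. For almost every $(b,A)$ such that $D(b,A)$ is admissible, and for every $\epsilon>0$,*

$$\rho_n(D(b,A))=O(n^{-\kappa+1/(2s)+\epsilon}). \tag{34}$$

PROOF. Let $\theta$ be good for $n$, and put $M_t=n^{1/t-1/s}$ for $1\le t\le s$.

By (12), the frequencies with $n^{1/2}|m'|>n^\epsilon(1+|h|)$ contribute less than any power of $1/n$ to the $L^2$ norm of $F_V$. By (17), those with $|h|\ge RM_1$ contribute $\lessapprox M_1^{-1}$ to the squared norm of $n^\kappa F_V$. The frequencies with negative $h$ give the conjugates of the sums $E_M$. Hence

$$n^\kappa F_V=2\operatorname{Re}\sum_{M\le M_1}E_M+E^*,\qquad\int|E^*|^2d\mu\lessapprox n^{1/s-1}, \tag{35}$$

where the sum has $O(\log n)$ terms.

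For each $M$ in the sum choose $t$, $2\le t\le s$, such that $M_t<M\le M_{t-1}$. If $M\le M_s=1$, take $t=s$. In either case $M^{-t}\lessapprox M_t^{-t}$. We claim that

$$\int|E_M|^{2t}d\mu\lessapprox M_t^{-t}=n^{t/s-1}. \tag{36}$$

If $d=2$, then $s=t=2$, and (36) is the last assertion of lemma 6.

Let $d\ge3$ and $t=2$. The right side of (32) is $M^{-2}+\delta^{d-2}$, and $\delta\le R^{-1}+n^{-1/s}$. For $d=3$ we have $s=2$, and (36) follows. For $d\ge4$ we have $R\ge n^{3/8}\ge n^{1/s}$ and $d\ge s$. Hence $\delta^{d-2}\le Cn^{-(s-2)/s}$, and (36) follows again.

Let $t\ge3$, so that $d\ge4$ and $s\ge3$. Then $M\le n^{1/2}$, whence $\delta\le2/R\le2n^{-3/8}$. If $t=s$, we have $d'-t=s-1$. If $t<s$, we have $s\ge4$ and $d'-t\ge2s-2-t$. In both cases $d'-t\ge2+(s-t)$. On the other hand,

$$M^t\le M_{t-1}^t=n^{1/(t-1)+(s-t)/s}\le n^{1/2+(s-t)/3}.$$

It follows that $M^t\delta^{d'-t}\le C$. If $d'=d$, the right side of (32) is now $O(M^{-t})$. If $d'=d+1$, then $t=s$ and the right side is $O(1)$. This proves (36).

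Apply Markov's inequality to each term of (35), with the moment just estimated. If $C_1=C_1(d)$ is large enough, we get

$$\mu\{|F_V|>n^{-\kappa+1/(2s)+C_1\epsilon}\}=O(n^{-1-\epsilon}).$$

The theorem follows from lemma 5 on letting $\epsilon\to0$ along a sequence. ∎

## 7. The number of terms

THEOREM 4. *Let the distribution of $X_1$ be as in section 2, and let $K$ be a compact convex set, possibly a point, whose support function is $C^\infty$ away from $0$. For almost every ellipsoid $E$ such that $K+E$ is admissible, $Q_n(K+E)$ has an expansion with $N$ terms if and only if*

$$N\le\lceil d/4\rceil. \tag{37}$$

*The coefficients are those in (9). If $d\not\equiv1\pmod4$, the same is true for almost every admissible translate of any given oval.*

PROOF. The sum in (4) has $\lceil d/4\rceil$ terms. By theorem 3 it is an expansion provided that

$$\kappa-\frac1{d+1}>\lceil d/4\rceil-1.$$

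For $d\le4$ the left side is positive and the right side is zero. For $d\ge5$ the right side is at most $(d-1)/4$, and

$$\kappa-\frac{d-1}4=\frac{d-1}{4d}>\frac1{d+1}.$$

For translates we use (29) instead. The number $\kappa-(d-1)/(2d)=d/4-1/2+1/(4d)$ exceeds $\lceil d/4\rceil-1$ when $d\not\equiv1\pmod 4$.

Conversely, suppose that (3) holds with $N>\lceil d/4\rceil$ and with any coefficients. Then $\rho_n=P(1/n)+O(n^{-\kappa})$ for some polynomial $P$. For every $A$ and almost every $b$, the last assertion of theorem 2 shows that $P(1/n)=O(n^{-\kappa+\epsilon})$ along the powers of two, for every $\epsilon>0$. So $P$ has no term of degree less than $\kappa$, and $\rho_n=O(n^{-\kappa})$. By (22), this happens only on a null set. ∎

Now let $Z^{(n)}$ be the vector of relative frequencies in $n$ multinomial trials with $k\ge3$ cells and positive probabilities $p=(p_1,\cdots,p_k)$. Omitting the last coordinate, we are in the situation of section 2 with $d=k-1$, $\Theta_0=R^d$ and $I(x)=\sum_{i=1}^k x_i\log(x_i/p_i)$.

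Let $D$ be an oval which lies in the simplex and does not contain $p$. Then $L-H_D$ tends to infinity with $|\theta|$ and is not minimized at $0$. Hence $D$ is admissible, and theorem 4 gives the following answer to the question of how far the estimates of [9] can be refined for such sets.

THEOREM 5. *Fix $p$ with positive components, $k\ge3$. For almost every $(k-1)$-dimensional ellipsoid $D$ which lies in the simplex and does not contain $p$,*

$$P\{Z^{(n)}\in D\}=n^{-1/2}e^{-nI(D)}\Big\{\sum_{j=0}^{N-1}c_j(D)n^{-j}+o(n^{-(N-1)})\Big\},\qquad N=\Big\lceil\frac{k-1}4\Big\rceil, \tag{38}$$

*and no choice of coefficients makes (38) true with a larger $N$. In particular, for almost every such $D$, an expansion including the term of relative order $1/n$ holds if and only if $k\ge6$.*

REMARK. The words "almost every" cannot be omitted from theorems 2 and 3, as theorem 1(C) shows. The negative results concern expansions in powers of $1/n$ with constant coefficients. They do not exclude formulas of Ranga Rao's type, whose terms themselves contain lattice sums or discontinuous periodic functions. I do not know whether the term $1/(2s)$ in (34) can be removed. By (22), nothing more than this can be gained in the exponent.
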